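# Secure Estimation and the Arithmetic of the System Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiese et al. estimate an unstable scalar system over an uncertain wiretap channel by concatenating a uniform quantizer with a zero-error wiretap code. They measure security by the volume of the states which the eavesdropper cannot exclude. We ask whether the worst-case growth rate of this volume depends on the arithmetic nature of the system gain, and show that it does. Assume a positive disturbance range. Let $\beta$ be the gain over one code block and $\gamma$ the least number of messages compatible with an eavesdropper output. The rate is exactly $\min\{\log\gamma,\log\beta\}$ per block unless $\beta$ is a root of a nonzero integer polynomial whose coefficients are smaller in modulus than the number of messages. At these exceptional gains it can be smaller by an arbitrarily large factor. We determine it for every gain when the quantizer starts in steady state. If there is a loss in steady state, then all but countably many lengths of the initial interval give a strictly larger rate, which we find exactly when $\gamma^2\le\beta$. The main tool is an exact overlaps theorem for time-varying digit sets from a finite alphabet. It needs no quantitative separation and holds uniformly over all sequences of digit sets.

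## I. Introduction

When the state of a plant is reported over a channel that can be overheard, instability helps the defender: a small doubt in the eavesdropper's mind is amplified at every step. However, two doubts raised at different times may be amplified into the same displacement and then cancel. This paper determines when such cancellations cost security.

We work in the setting of Wiese, Oechtering, Johansson, Papadimitratos, Sandberg and Skoglund [1]. An encoder quantizes the state of a scalar system with gain $\lambda>1$ and bounded disturbances, and sends the quantizer index with a zero-error wiretap code. The estimator recovers the index, while the eavesdropper only learns a set containing it. The scheme is *v-secure* if the volume of the states compatible with these sets tends to infinity, uniformly over the eavesdropper's observations.

A lower bound on the exponential rate of this divergence is proved in [1], and its optimality is left open. The authors give numerical evidence that the rate is independent of the initial interval and the disturbance range, and they suggest that fractal methods may be needed. Their bound is a smooth function of $\lambda$. Our question is whether the true rate can tell an algebraic gain from a transcendental one.

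*Contributions:* For the scheme of [1] with a positive disturbance range, we find the exact rate for every code and initial interval whenever the gain avoids an explicit set of algebraic numbers. For all gains, we find it when the quantizer starts in steady state. If the rate then shows a loss, the quantizer's transient recovers part of it for all but countably many lengths of the initial interval. This happens although the transient decays exponentially, and it means that the independence suggested in [1] fails in general. For those lengths, we compute the recovered part exactly when the ambiguity $\gamma$ is small relative to the gain.

*Related work:* Uncertain channels are due to Nair [2]. Secrecy for unstable systems over stochastic packet-drop channels is studied, e.g., in [3]. We know of no earlier improvement of the volume bound of [1].

For a steady quantizer and a constant eavesdropper output, the compatible states approximate a rescaled self-similar set. The exact overlaps conjecture asserts that such a set loses dimension only if two digit strings have exactly the same value. After work of Hochman [4], Varjú [5] and Rapaport and Varjú [6], it was recently proved by OpenAI [7] and by Kittle and Kogler [8].

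Security requires a statement about *every* sequence of digit sets. The results known to us for varying digit sets assume an open set condition [9], transversality [10], or exponential separation together with random or uniquely ergodic driving [11], [12]. Corollary 1 below assumes none of these. Its constant and periodic cases follow from [7], [8], and we claim no priority for removing separation there. Our proof follows the variance summation method of Kittle and Kogler [13]. Uniformity comes from dominating all digit sequences by a single random sum.

The transient introduces a second contraction ratio. Accordingly, (6) below has the form of the box dimension of a Bedford–McMullen carpet [14]. For projections of carpets with a fixed digit set, see [15], [16]. We borrow from [15] the use of an irrationality condition and of subsystems with equal fibers.

*Notation:* Logarithms are binary, $\sharp A$ is the cardinality of $A$, and $|I|$ is the length of an interval. The least number of intervals of length $r$ covering $A$ is $\mathcal N(A,r)$.

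*Outline:* Section II states the result on sums. Section III contains the model and the main theorems. The quantizer is analyzed in Section IV, and the main theorems are proved in Section V. Section VI gives examples and Section VII concludes. Appendices A and B contain the proofs for Sections II and IV.

## II. Sums With Time-Varying Digit Sets

*1) Entropy at a Scale:* Let $X$ be a real random variable with finitely many values. Let $Y$ be uniform on $[0,1]$ and $\xi$ a fair bit, with $X,Y,\xi$ independent. For $\tau\in\mathbb R$ put
$$e(X,\tau):=H\bigl(\xi\mid X+2^{-\tau}(Y+\xi)\bigr)\in[0,1].$$
This is a reformulation of the entropy between two scales used in [17]. We write $e(X|W,\tau)$ for the same quantity computed from the conditional law of $X$ given $W$.

**Lemma 1.**

(a) $e(2^tX+c,\tau)=e(X,\tau+t)$ and $e(X,\tau)\ge\mathbb E\,e(X|W,\tau)$. If $X'$ is independent of $X$, then $e(X+X',\tau)\ge e(X,\tau)$.

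(b) $\int_{\mathbb R}e(X,\tau)\,d\tau=H(X)$ and $\int_{-\infty}^te(X,\tau)\,d\tau\le1+\log\mathcal N(\operatorname{supp}X,2^{-t})$.

(c) $|e(X,\tau)-e(X',\tau)|\to0$ uniformly as $2^\tau\mathbb E|X-X'|\to0$.

*2) Configurations:* Fix $0<s\le s'$, $\phi_0\in\mathbb R$ and finite sets $\mathcal U,\mathcal V\subset\mathbb R$. A *configuration* consists of

- nonempty sets $E_j\subseteq\mathcal U$ placed at the *depths* $js$, $j\in\mathbb Z$;
- nonempty sets $F_i\subseteq\mathcal V$ placed at the depths $\phi+is'$, $i\in\mathbb Z$, where the *phase* $\phi$ lies in the closure of $\phi_0+s\mathbb Z+s'\mathbb Z$.

A set $A$ at depth $t$ is called a *term*. It has *weight* $\log\sharp A$ and stands for a uniform random element of $2^{-t}A$, independent of all other terms. For a bounded interval $I$, let $S_I$ be the sum of the terms with depth in $I$, and $\operatorname{wt}(I)$ their total weight. The configuration is *$K$-balanced* if $\operatorname{wt}(I)\le|I|+K$ for every $I$.

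We consider two alternative hypotheses.

- **(S1)** $s/s'$ is rational, and for every configuration and every $I$, different choices of the summands give different values of $S_I$.
- **(S2)** $s/s'$ is irrational, and there is a $C$ such that for all $N$, different strings in $\mathcal U^N$ give values of $\sum_{j<N}2^{-js}u_j$ at least $C^{-N}$ apart. The same holds for $\mathcal V$ and $s'$.

*3) Results:* A balanced configuration loses no entropy, and the entropy at each scale is supplied by nearby terms.

**Theorem 1.** *Assume (S1) or (S2). For all $K,\varepsilon>0$ there are $R$ and $J_0$ such that every $K$-balanced configuration and every $J\ge J_0$ satisfy*
$$\sum_{j=0}^{J-1}\int_{js}^{(j+1)s}e\bigl(S_{(js-R,\,js+R)},\tau\bigr)\,d\tau\ \ge\ \operatorname{wt}([0,Js))-\varepsilon J.\tag{1}$$

Lemma 1 and Theorem 1 are proved in Appendix A.

**Corollary 1.** *Let $B>1$ and let $\mathcal U\subset\mathbb R$ be finite. Suppose that $\sum_{j<J}B^{-j}u_j$ is injective on $\mathcal U^J$ for every $J$. Then, uniformly over all sequences of $\gamma$-element sets $E_j\subseteq\mathcal U$ with $\gamma\ge2$,*
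$$\frac1J\log\mathcal N\Bigl(\sum_{j<J}B^{-j}E_j,\ B^{-J}\Bigr)\longrightarrow\min\{\log\gamma,\log B\}.$$

*Proof.* The upper bound is clear. For the lower bound, take $s=s'=\log B$, $\mathcal V=\{0\}$ and $\alpha=\min\{1,s/\log\gamma\}$. Keep $E_j$ if $0\le j<J$ and $\lfloor\alpha(j+1)\rfloor>\lfloor\alpha j\rfloor$, and shrink all other terms to singletons. This configuration is balanced with a fixed $K$. Apply (1) and Lemma 1(a),(b). ∎

## III. Volume Growth at the Eavesdropper

### A. The Model

Consider the system
$$x(t+1)=\lambda x(t)+w(t),\qquad x(0)\in\mathcal I_0,\qquad|w(t)|\le\Omega/2,$$
where $\lambda>1$ and $\mathcal I_0$ is a compact interval. We assume $\Omega>0$ throughout; the case $\Omega=0$ is treated in [1].

An uncertain wiretap channel assigns to each input a set of possible outputs for the estimator and another for the eavesdropper. Fix a zero-error wiretap code of blocklength $n$ with message set $\mathcal M=\{0,\dots,M-1\}$, where $M>\beta:=\lambda^n$. The estimator decodes every message. Each possible output block of the eavesdropper determines the set $D\subseteq\mathcal M$ of messages which can produce it. Let $\mathcal D$ be the family of these *ambiguity sets*, and put $\gamma:=\min_{D\in\mathcal D}\sharp D\ge2$.

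The scheme of [1] samples the state every $n$ steps. The sampled system has gain $\beta$ and disturbance range $\Omega_n=\Omega(\beta-1)/(\lambda-1)$. Starting with $\mathcal I_0$, the encoder splits the current interval into $M$ closed cells of equal length, numbered from left to right. It sends the number of a cell $\mathcal P$ containing the state. The next interval is $\beta\mathcal P+[-\Omega_n/2,\Omega_n/2]$.

Every message word is generated by some trajectory, and every point of its last cell is reached by such a trajectory. After $k$ blocks, the eavesdropper therefore knows a product $\mathbf D=D_0\times\dots\times D_{k-1}$ of ambiguity sets, and every such product can occur. The states it cannot exclude form the union of the last cells of the words in $\mathbf D$. Let $\operatorname{vol}(\mathbf D)$ be the Lebesgue measure of this union.

**Definition 1.** Put $\nu_k:=\min_{\mathbf D}\operatorname{vol}(\mathbf D)$. Let $\underline\rho$ and $\overline\rho$ be the lower and upper limits of $k^{-1}\log\nu_k$. If they agree, their value $\rho$ is the *volume growth rate*.

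Thus $\nu_k$ is the best guarantee in the definition of v-security. Rates are per block, and division by $n$ gives rates per time step. In these units, the lower bound of [1, Lemma 2] is
$$\frac{\log\gamma\,\log\beta}{\log M+2\log\beta+\log\frac{M+\beta}{M-\beta}}.\tag{2}$$

For a word $m=(m_0,\dots,m_{k-1})$ define
$$u(m):=\sum_im_i\beta^{-i},\qquad v(m):=\sum_im_iM^{-i}.$$
The map $v$ is injective on $\mathcal M^k$, but $u$ need not be. The numbers $Z_k:=\min_{\mathbf D}\sharp u(\mathbf D)$ are submultiplicative, so
$$h:=\lim_k\frac{\log Z_k}{k}=\inf_k\frac{\log Z_k}{k}\le\log\gamma .$$

**Definition 2.** The gain $\beta$ is *resonant* if it is a root of a nonzero integer polynomial whose coefficients have modulus less than $M$.

If $\beta$ is not resonant, then $u$ is injective and $h=\log\gamma$. Finally, put
$$\theta:=\frac{\log\beta}{\log M}\in(0,1),\qquad\zeta:=\frac{(M-\beta)|\mathcal I_0|}{M\Omega_n}-1 .$$
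The cell length is constant in time exactly when $\zeta=0$. We then say that the quantizer *starts in steady state*.

### B. Results for Volume Growth

**Theorem 2.** *If $\beta$ is not resonant, then for every $\mathcal I_0$ and every $\Omega>0$,*
$$\rho=\min\{\log\gamma,\log\beta\}.$$

This covers every code when $\lambda$ is transcendental. It also covers $\lambda=p/q$ in lowest terms when $p^n\ge M$. Neither the shape of the ambiguity sets nor the assignment of messages to cells matters in these cases.

**Theorem 3.** *For every gain,*
$$\min\{h,\log\beta\}\le\underline\rho\le\overline\rho\le\min\{\theta\log\gamma+(1-\theta)h,\ \log\beta\}.\tag{3}$$
*If $\zeta=0$, then $\rho=\min\{h,\log\beta\}$.*

The two sides of (3) coincide unless $h<\min\{\log\gamma,\log\beta\}$. In that case the initial interval matters.

**Theorem 4.** *Let $h<\min\{\log\gamma,\log\beta\}$, and assume*
$$\zeta\notin\mathbb Q(\beta),\qquad\text{or}\qquad\zeta\neq0\ \text{ and }\ \theta\notin\mathbb Q.\tag{4}$$
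*Then*
$$\underline\rho\ge h+\alpha\theta(\log\gamma-h)>h,\qquad\alpha:=\min\Bigl\{1,\frac{\log\beta-h}{(1+\theta)\log\gamma-h}\Bigr\}.\tag{5}$$
*If moreover $\gamma^{1+\theta}\le\beta$, in particular if $\gamma^2\le\beta$, then*
$$\rho=\theta\log\gamma+(1-\theta)h.\tag{6}$$

Condition (4) excludes only countably many values of $|\mathcal I_0|/\Omega$. Hence the rate is independent of $\mathcal I_0$ and $\Omega$ **if and only if** $h\ge\min\{\log\gamma,\log\beta\}$. The three theorems are proved in Section V.

## IV. Quantizer Analysis

The lemmas of this section are proved in Appendix B. The first turns volumes into covering numbers.

**Lemma 2.** *Uniformly in $k\ge2$ and $\mathbf D$,*
$$\log\operatorname{vol}(\mathbf D)=\log\mathcal N\bigl((u+\zeta v)(\mathbf D),\beta^{-k}\bigr)+O(1).$$

Next, we cut message words into segments. Freezing a few letters between consecutive segments prevents exact cancellations across them. The two parts of the following lemma are versions of Lenstra's gap principle [18] and Garsia's separation lemma [19].

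**Lemma 3.** *For $L\ge2$ there is an integer $L'\ge L$ with $L'=L+O(\log L)$ such that $\sum_{j<J}\beta^{-jL'}u_j$ is injective on $u(\mathcal M^L)^J$ for every $J$. If $\beta$ is algebraic, its values are at least $C^{-J}$ apart, with $C$ independent of $J$.*

*Remark 1.* It follows that $Z_{JL'}\ge Z_L^J$, so $(\log Z_L)/L'\le h\le(\log Z_L)/L$. A finite search thus gives $h$ up to an error $O(L^{-1}\log L)$.

Fix $L$ and put $s=L'\log\beta$, $s'=L'\log M$ and $J=\lfloor k/L'\rfloor$. Note that $s/s'=\theta$. For $0\le j<J$, the $j$-th *segment* of $\mathbf D$ is
$$\mathcal B_j:=D_{jL'}\times\dots\times D_{jL'+L-1}\subseteq\mathcal M^L .$$
A subset of $\mathcal B_j$ has *type* $(y,z)$ if $u$ takes $2^y$ values on it, each exactly $2^z$ times.

The next lemma accounts for the transient. The $y$ bits of segment $j$ become visible at depth $js$. Its remaining $z$ bits are invisible to $u$, but $v$ reveals them near the greater depth $js'$.

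**Lemma 4.** *Fix $L$ and $K$. Suppose that each $\mathcal B_j$ has a subset of type $(y_j,z_j)$, that $z_j=0$ for $j\ge\theta J$, and that every interval $I$ satisfies*
$$\sum_{j:\,js\in I}y_j+\sum_{j:\,js'\in I}z_j\le|I|+K.\tag{7}$$
*Assume either that all $z_j$ vanish, or that $\beta$ is algebraic and (4) holds. Then*
$$\log\operatorname{vol}(\mathbf D)\ge\sum_{j<J}(y_j+z_j)-o(J),$$
*uniformly in $\mathbf D$ and in the chosen subsets.*

## V. Volume Growth – Proofs

### A. Proof of Theorems 2 and 3

*1) Upper Bounds:* We use Lemma 2. The sets $(u+\zeta v)(\mathbf D)$ lie in a fixed bounded interval, so $\overline\rho\le\log\beta$. If $\zeta=0$, a product attaining $Z_k$ shows that $\overline\rho\le h$.

For general $\zeta$, let $k_1=\lceil\theta k\rceil$. Choose $k_1$ ambiguity sets of size $\gamma$, followed by a product attaining $Z_{k-k_1}$. The letters from position $k_1$ on contribute $O(M^{-k_1})=O(\beta^{-k})$ to $\zeta v$. The covering number is therefore $O(\gamma^{k_1}Z_{k-k_1})$, which gives the upper bound in (3).

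*2) Lower Bound:* Let $\mathbf D$ be arbitrary. On every segment, $u$ takes at least $Z_L\ge2^{hL}$ values. Select $\min\{Z_L,\lfloor2^s\rfloor\}$ words with different values. Then $z_j=0$ and $\min\{hL,s-1\}\le y_j\le s$, so (7) holds with $K=s$. Lemma 4 gives
$$\underline\rho\ge\frac{\min\{hL,\ L'\log\beta-1\}}{L'}.$$
Letting $L\to\infty$ proves Theorem 3. Theorem 2 follows by inserting $h=\log\gamma$ in (3). ∎

### B. Proof of Theorem 4

Since $h<\log\gamma$, the gain is resonant and hence algebraic. Every segment of every $\mathbf D$ has subsets of the following two kinds.

A subset of the *first kind* consists of $\lfloor2^{hL}\rfloor$ words with different values of $u$. Its type satisfies $z=0$ and $hL-1\le y\le hL$.

For the *second kind*, start with any $\gamma^L$ words of the segment. Group the fibers of $u$ by the integer part of the logarithm of their size. There are at most $1+L\log\gamma$ groups. Keep the group containing the most words, and trim its fibers to the corresponding power of two. The resulting type satisfies
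$$L\log\gamma-O(\log L)\le y+z\le L\log\gamma .$$

Use the second kind when $j<\theta J$ and $\lfloor\alpha(j+1)\rfloor>\lfloor\alpha j\rfloor$, and the first kind otherwise. Among any $q$ consecutive indices, at most $\alpha q+1$ are of the second kind. Up to a constant depending on $L$, the left side of (7) is thus at most
$$\frac{|I|L}{s}\bigl(h+\alpha(\log\gamma-h)\bigr)+\frac{|I|L}{s'}\alpha\log\gamma=\frac{|I|L}{s}\Bigl(h+\alpha\bigl((1+\theta)\log\gamma-h\bigr)\Bigr).$$
By the choice of $\alpha$, this is at most $|I|L\log\beta/s\le|I|$. Lemma 4 yields
$$\underline\rho\ge\frac{L\bigl(h+\alpha\theta(\log\gamma-h)\bigr)-O(\log L)}{L'},$$
and $L\to\infty$ proves (5). If $\gamma^{1+\theta}\le\beta$, then $\alpha=1$ and (5) meets the upper bound in (3). ∎

## VI. Discussion: Resonant Gains

The numerical example of [1] has $\lambda=6/5$, $n=1$, $M=3$ and $\gamma=2$. This gain is not resonant. Theorem 2 gives $\rho=\log\lambda$ for all $\mathcal I_0$ and $\Omega>0$, in agreement with the findings there. The next examples behave differently. In both, $n=1$ and the estimator's channel is noiseless.

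**Example 1.** Let $M=17$. The eavesdropper's output $c\in\{0,\dots,7\}$ is possible exactly for the messages in $c+\{0,1,9\}$, so $\gamma=3$.

To find $h$ at $\lambda=9$, it suffices to consider words over $\{0,1,9\}$. Replacing consecutive letters $1,0$ by $0,9$ preserves $u$ and removes a letter $1$. Hence every value is attained by a word avoiding the pattern $1,0$.

Suppose two different such words have the same value. Cancel their common suffix and read them as integers in base 9. Reduction modulo 9 shows that the last letters are $0$ and $9$. Reduction modulo 81 then shows that the $0$ is preceded by $1$, a contradiction.

Counting these words gives $Z_{k+1}=3Z_k-Z_{k-1}$, so $h=\log\frac{3+\sqrt5}2$. Since $\theta=\log9/\log17$ is irrational and $\gamma^2\le9$, we obtain the following rates.

| Gain | Initial interval | Rate $\rho$ |
|---|---|---|
| $9.01$ | any | $\log3\approx1.585$ |
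| $9$ | length $\ne17\Omega/8$ | $\theta\log3+(1-\theta)h\approx1.541$ |
| $9$ | length $17\Omega/8$ | $h\approx1.388$ |

The bound (2) is about $0.414$ in all three cases.

**Example 2.** Let $d\ge2$ and $M=4^{d-1}+1$. The eavesdropper receives an arbitrary two-element set containing the message. For every transcendental $\lambda\in(2,5)$, Theorem 2 gives $\rho=1$.

At $\lambda=4$, a constant output produces no cancellations. But the sets $D_i=\{0,4^i\}$, $0\le i<d$, give only $d+1$ values of $u$. By (3), for every initial interval,
$$\overline\rho\le\frac1{d-1}+\frac{\log(d+1)}d .$$
Resonance can therefore reduce the rate by an arbitrarily large factor, and the loss may be caused only by time-varying outputs. Here (2) is of order $1/d$. It is sharp up to a factor $O(\log d)$ at $\lambda=4$, and too small by a factor of order $d$ at arbitrarily close gains.

*Remark 2.* The finite alphabet in Corollary 1 is essential. Take $B=9$ and $E_j=\{0,1,9+\epsilon_j\}$, where $0<\epsilon_j<9^{-j^2}$ and $1,\epsilon_0,\epsilon_1,\dots$ are linearly independent over $\mathbb Q$. Different digit strings have different sums. Nevertheless, only the first $\lceil\sqrt J\rceil$ perturbations matter at scale $9^{-J}$. By Example 1, the covering numbers grow at rate at most $\log\frac{3+\sqrt5}2<\log3$.

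## VII. Conclusion

With a positive disturbance range and a nonresonant gain, the scheme of [1] converts all of the code's guaranteed ambiguity into volume, up to the limit $\log\beta$ set by the dynamics. Near cancellations cost nothing, whichever outputs the eavesdropper receives. Exact cancellations can be expensive. When they lower the rate, they also make it depend on the initial interval.

The exact rate remains open when $h<\min\{\log\gamma,\log\beta\}$ and $\zeta\ne0$, and either (4) fails or $\gamma^{1+\theta}>\beta$. There we have only (3) and, under (4), the bound (5).

## Appendix A: Sums With Time-Varying Digit Sets – Proofs

*1) Proof of Lemma 1:* Part (a) follows from scaling, the fact that conditioning reduces entropy, and data processing.

For (b), put $r=2^{-\tau}$ and $G(\tau)=I(X;X+rY)$. This is the differential entropy of $X+rY$ minus $\log r$. Since $r(Y+\xi)$ is uniform on $[0,2r]$, we have $e(X,\tau)=G(\tau)-G(\tau-1)$. Moreover $G(-\infty)=0$ and $G(\infty)=H(X)$, so
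$$\int_{-\infty}^te(X,\tau)\,d\tau=\int_{t-1}^tG(\tau)\,d\tau .$$
For $\tau\le t$, the support of $X+rY$ has measure at most $2r\,\mathcal N(\operatorname{supp}X,2^{-t})$. Both claims follow.

For (c), the total variation distance satisfies
$$d_{TV}(X+rY,X'+rY)\le\mathbb E|X-X'|/r.\tag{8}$$
The conditional entropy of a bit is uniformly continuous in the joint law with respect to this distance. ∎

*2) Two Lemmas on Scales:* The first lemma is a form of variance summation [13]. We use the following mean central limit theorem [20]. A sum of independent centered variables $X_i$ with total variance $\sigma^2>0$ can be coupled with a centered Gaussian of the same variance so that their expected distance is at most $\sigma^{-2}\sum_i\mathbb E|X_i|^3$.

**Lemma 5.** *Let $X_1,\dots,X_m$ be independent, with $e(X_i,\tau_i)\ge p>0$ for some $\tau_i\in[\tau,\tau+b]$. Then for all $t>0$, with an absolute constant $C$,*
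$$1-e\Bigl(\sum_iX_i,\tau-t\Bigr)\le C2^{-t}+\frac{C2^{t+b}}{p^2\sqrt m}.$$

*Proof.* For any real random variable $X$ with law $\mu$, define the overlap
$$\kappa(X,r):=1-d_{TV}(X+rY,X+rY+r)=\frac1r\int\min\{\mu[x-r,x),\mu[x,x+r)\}\,dx .$$
For $q\le1/2$, the binary entropy of $q$ lies between $2q$ and $2\sqrt q$. Applying this to the posterior law of $\xi$ gives
$$\kappa(X,r)\le e(X,-\log r)\le\sqrt{2\kappa(X,r)}.$$
By (8), replacing $X$ by $X'$ changes $\kappa$ by at most $2\mathbb E|X-X'|/r$.

Rescale so that $\tau=0$, and put $r_i=2^{-\tau_i}\in[2^{-b},1]$. Then $\kappa(X_i,r_i)\ge p^2/2$. Consider two partitions of the line into half-open intervals of length $4r_i$, offset by $2r_i$. Each interval $[x-r_i,x+r_i)$ lies in an element of one of them. For one of the partitions, the element $W_i$ containing $X_i$ therefore satisfies
$$\mathbb E\,\kappa(X_i|W_i,r_i)\ge p^2/4 .$$

Let $\sigma_i^2\le4$ be the variance of $X_i$ given $W_i$. A constant has overlap zero, so $\kappa(X_i|W_i,r_i)\le2\sigma_i/r_i$. Hence $\mathbb E\sigma_i^2\ge c:=p^44^{-b}/64$. By Chebyshev's inequality, $\sigma^2:=\sum_i\sigma_i^2$ is at least $mc/2$, except with probability at most $\min\{1,16/(mc)\}\le4/\sqrt{mc}$.

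Given all $W_i$, the $X_i$ are independent and lie within 4 of their means. Their sum can thus be coupled with a Gaussian of variance $\sigma^2$ at expected distance at most 4. At scale $2^t$ this Gaussian has overlap at least $1-2^t/\sigma$. The conditional overlap of the sum is therefore at least $1-2^t/\sigma-8\cdot2^{-t}$. Averaging and using Lemma 1(a) proves the claim. ∎

The second lemma takes the place of a separation hypothesis. It says that entropy cannot be spread thinly over very many scales. Its statement was suggested by a lemma of Goemans on geometrically decreasing subset sums, see [21].

**Lemma 6.** *Let $X=\sum_{i=1}^dz_ic_i$, where the $c_i$ are arbitrary real constants and the $z_i$ are random integers in $[0,K]$, $K\ge1$. Then for $0<p\le1/2$, with an absolute constant $C$,*
$$\int_{\mathbb R}\min\{p,e(X,\tau)\}\,d\tau\le C\,d\,p\log(K/p).$$

*Proof.* Let $0<y\le p$, and let $S$ be the sum of $m$ independent copies of $X$. By Lemma 5, there are an absolute $t$ and an $m=O(y^{-4})$ such that $e(X,\tau)\ge y$ implies $e(S,\tau-t)\ge1/2$. But $S$ takes at most $(mK+1)^d$ values. By Lemma 1(b), the set $\{\tau:e(X,\tau)\ge y\}$ has measure at most $2d\log(mK+1)$. Integrate this bound over $y\in(0,p]$. ∎

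*3) Proof of Theorem 1:*

*Step 1: Reduction to an ergodic measure.* Identify configurations which differ only by renumbering the $F_i$. With the product topology for the sets and the usual topology for the phase, the $K$-balanced configurations form a compact metrizable space. Lowering all depths by $s$ is a homeomorphism $T$ of this space. Put
$$\Delta_R:=\int_0^se(S_{(-R,R)},\tau)\,d\tau .$$
For a configuration $\omega$, the left side of (1) is $\sum_{j<J}\Delta_R(T^j\omega)$.

By Lemma 1(a), $\Delta_R$ increases with $R$ to a limit $\Delta$, and
$$\Delta(T^j\omega)=\int_{js}^{(j+1)s}\sup_Ie(S_I,\tau)\,d\tau .\tag{9}$$
Each $\Delta_R$ is lower semicontinuous by Lemma 1(a),(c), because terms in an open interval remain there under small perturbations.

Let $\eta(\omega)$ be the sum over all terms of the weight multiplied by $\max\{0,1-|t|/s\}$, where $t$ is the depth. This function is continuous, and
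$$\sum_{j<J}\eta(T^j\omega)=\operatorname{wt}([0,Js))+O(1).$$
In particular, $\mathbb E\eta\le s$ under every invariant probability measure.

Suppose that the theorem fails for some $\varepsilon$. For each integer $R$ there is then an orbit segment of length at least $R$ violating (1). Any weak limit of the empirical measures of these segments is invariant. By monotonicity and lower semicontinuity, it satisfies $\mathbb E\Delta_R\le\mathbb E\eta-\varepsilon$ for every $R$. Monotone convergence and ergodic decomposition now give an ergodic measure with
$$\delta:=\mathbb E\eta-\mathbb E\Delta>0,\qquad\text{hence}\qquad\mathbb E\Delta<s.\tag{10}$$
From here on, probabilities and expectations refer to this measure on configurations.

*Step 2: The entropy of a window occupies few scales.* Put $\bar e_N(\tau):=\mathbb E\,e(S_{[0,Ns)},\tau)$. We claim that for $0<p\le1/2$,
$$\int\bar e_N=N\,\mathbb E\eta+O(1),\qquad\int\min\{p,\bar e_N\}\le CNp\log\frac1p+O(1),\tag{11}$$
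with constants independent of $N$ and $p$.

Assume (S1). Then $H(S_I)=\operatorname{wt}(I)$, which gives the first assertion. There are finitely many phases modulo $s'$. For each of them, define a random variable $S^*$ as follows. At every depth $t\in[0,Ns)$ carrying a term, take one uniform element from *each* nonempty subset of the corresponding alphabet $\mathcal U$ or $\mathcal V$. Make all these choices independently, multiply them by $2^{-t}$, and add everything.

For every configuration with this phase, $S^*$ has the law of $S_{[0,Ns)}$ plus an independent variable. Thus $e(S_{[0,Ns)},\tau)\le e(S^*,\tau)$ for all these configurations at once. Moreover, $S^*$ is a combination of $O(N)$ real constants with bounded nonnegative integer coefficients. Lemma 6, summed over the phases, gives the second assertion.

Assume (S2). The phase modulo $s'$ undergoes an irrational rotation, so we may take $\phi$ uniform on $[0,s')$. Two different choices of the summands of $S_{[0,Ns)}$ give values differing by $A+2^{-\phi}A'$. For a suitable $C_1$, the pair $(A,A')\neq(0,0)$ belongs to a fixed set of at most $C_1^N$ pairs, and its nonzero entries have modulus at least $C_1^{-N}$.

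If $A'\ne0$, then $|A+2^{-\phi}A'|\le y$ has probability $O(yC_1^N)$. So almost surely no difference vanishes, which gives the first assertion. By a union bound there is also a $C_2$ such that, with probability $1-O(2^{-N})$, all differences exceed $2^{1-C_2N}$. In that event $e(S_{[0,Ns)},\tau)=0$ for $\tau\ge C_2N$.

The exceptional event contributes $O(N2^{-N})$ to $\int\bar e_N$. The range $\tau<0$ contributes $O(1)$, since the variables $S_{[0,Ns)}$ are uniformly bounded. Hence $\int\min\{p,\bar e_N\}\le C_2Np+O(1)$, and (11) is proved.

*Step 3: Lost entropy reappears far below the window.* By (9) and invariance, $\int_{-\infty}^{Ns}\bar e_N\le N\,\mathbb E\Delta+O(1)$. Since $\bar e_N\le1$, (10) and (11) give
$$\int_{Ns+\delta N/2}^\infty\bar e_N\ge\delta N/2-O(1).$$
Fix $p$ with $Cp\log(1/p)<\delta/2$. By the second part of (11), for every large $N$ there is a $\tau_N\ge Ns+\delta N/2$ with $\bar e_N(\tau_N)>p$.

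Put $q_N=\lfloor\tau_N/s\rfloor$ and $I_N=[-q_Ns,(N-q_N)s)$. By invariance, the event
$$e(S_{I_N},\tau_N-q_Ns)\ge p/2\tag{12}$$
has probability at least $p/2$. The scale parameter in (12) lies in $[0,s)$.

*Step 4: Saturation.* The right endpoints of the $I_N$ tend to $-\infty$. We may therefore pass to an infinite subsequence of pairwise disjoint windows. With probability at least $p/2$, infinitely many of their events (12) occur.

For such a configuration, the corresponding sums $S_{I_N}$ are independent. Lemma 5 with $b=s$ and $m\to\infty$, together with Lemma 1(a), gives
$$\sup_Ie(S_I,-t)\ge1-C2^{-t}\qquad\text{for all }t>0 .$$
By (9), $\Delta(T^{-j}\omega)\to s$ on a set of positive probability. Birkhoff's theorem for $T^{-1}$ yields $\mathbb E\Delta=s$, contradicting (10). ∎

## Appendix B: Proofs for Section IV

*Proof of Lemma 2.* The cell lengths satisfy $\ell_0=|\mathcal I_0|/M$ and $\ell_{i+1}=(\beta\ell_i+\Omega_n)/M$. As in [1], this gives
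$$\ell_i=a\bigl(1+\zeta(\beta/M)^i\bigr),\qquad a:=\Omega_n/(M-\beta).$$
The left endpoints satisfy $p_{i+1}=\beta p_i-\Omega_n/2+m_{i+1}\ell_{i+1}$. Up to a constant independent of $m$, the last cell of $m\in\mathbf D$ thus begins at
$$\sum_{i<k}\beta^{k-1-i}\ell_im_i=a\beta^{k-1}\bigl(u(m)+\zeta v(m)\bigr).$$
Intervals of length $\ell$ whose left endpoints form a finite set $A$ cover a measure between $\ell\,\mathcal N(A,\ell)$ and $2\ell\,\mathcal N(A,\ell)$. For $k\ge2$, the length $\ell_{k-1}$ is bounded above and bounded away from zero. The lemma follows. ∎

*Proof of Lemma 3.* If $\beta$ is transcendental, take $L'=L$. Otherwise let $d$ be its degree, and put $x=1/\beta$ and $L'=L+g$. Suppose that two different strings have the same sum, and discard their common initial entries. We obtain
$$y:=A(x)=-x^{L+g}A'(x)\ne0,$$
where $A,A'$ are integer polynomials with coefficients of modulus less than $M$, and $\deg A<L$.

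Consider the places $\pi$ of $\mathbb Q(\beta)$, counted with their local degrees. The product formula states that $\prod_\pi|z|_\pi=1$ for every nonzero $z\in\mathbb Q(\beta)$. The two expressions for $y$ give
$$|y|_\pi\le c_\pi|x|_\pi^L\quad\text{if }|x|_\pi\ge1,\qquad|y|_\pi\le c_\pi|x|_\pi^{L+g}\quad\text{if }|x|_\pi<1 .$$
At nonarchimedean places $c_\pi=1$. At archimedean places we may take $c_\pi=LM$ and $c_\pi=M/(1-|x|_\pi)$, respectively.

The usual absolute value is one of the places with $|x|_\pi<1$. Multiplying all the bounds therefore gives $1\le C L^d\beta^{-g}$, with $C$ depending only on $\beta$ and $M$. This is false for a suitable $g=O(\log L)$, which proves injectivity.

The difference of two distinct sums is a nonzero polynomial expression in $x$ of degree less than $JL'$, with integer coefficients of modulus less than $M$. At each place its absolute value is at most $\max\{1,|x|_\pi\}^{JL'}$, with an extra factor $JL'M$ at archimedean places. The product formula then bounds its usual absolute value below by $C^{-J}$, for a new constant $C$. ∎

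*Proof of Lemma 4.* Let $\mathcal W_j\subseteq\mathcal B_j$ be the given subsets. Choose independent uniform words $W_j\in\mathcal W_j$, and fix all letters outside the segments in any way allowed by $\mathbf D$. Put $U_j=u(W_j)$ and $V_j=v(W_j)$. Up to a constant, the value of $u+\zeta v$ on the resulting word is
$$X=\sum_{j<J}\bigl(2^{-js}U_j+\zeta2^{-js'}V_j\bigr).$$

First assume that $\beta$ is algebraic and (4) holds. Put
$$\mathcal U=u(\mathcal M^L),\qquad\mathcal V=\operatorname{sgn}(\zeta)\,v(\mathcal M^L),\qquad\phi_0=-\log|\zeta| .$$
If $\theta$ is irrational, (S2) follows from Lemma 3 and the uniqueness of finite base-$M$ expansions. If $\theta$ is rational, then $\zeta\notin\mathbb Q(\beta)$ and all phases lie in $\phi_0+s\mathbb Z+s'\mathbb Z$. Any coincidence between two values of $S_I$ then reads $A+\zeta A'=0$ with $A,A'\in\mathbb Q(\beta)$. This forces $A=A'=0$, so (S1) follows from the same two facts.

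Define a random configuration with phase $\phi_0$ by
$$E_i=u(\mathcal W_i),\qquad F_i=\operatorname{sgn}(\zeta)\,v\bigl(\{w\in\mathcal W_i:u(w)=U_i\}\bigr)$$
for $0\le i<J$, and by singletons elsewhere. These terms have the deterministic weights $y_i$ and $z_i$. By (7), the configuration is $K'$-balanced for a fixed $K'$. Since $z_i=0$ for $i\ge\theta J$,
$$\operatorname{wt}([0,Js))=\sum_i(y_i+z_i)-O(1).$$

Given $\varepsilon>0$, take $R$ from Theorem 1. As $s'>s$, the index sets
$$\{i:|is-js|<R\}\qquad\text{and}\qquad\{i:|\phi_0+is'-js|<R\}$$
are disjoint for all sufficiently large $j$. Condition on $U_i$ for $i$ in the second set, and on $W_i$ for $i$ in neither set.

For $i$ in the first set, $U_i$ is uniform on $E_i$ because all fibers have the same size. For $i$ in the second set, $\operatorname{sgn}(\zeta)V_i$ is uniform on $F_i$. Conditionally, $X$ is therefore a constant plus $S_{(js-R,js+R)}$ plus an error $O(2^{-js'})$. The error comes from the $V_i$ in the first set, and it is $o(2^{-js})$. Lemma 1(a),(c) gives, uniformly as $j\to\infty$,
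$$\int_{js}^{(j+1)s}e(X,\tau)\,d\tau\ge\mathbb E\int_{js}^{(j+1)s}e\bigl(S_{(js-R,js+R)},\tau\bigr)\,d\tau-o(1).$$
Sum over $j<J$ and apply (1) to each realization of the configuration. This yields
$$\int_0^{Js}e(X,\tau)\,d\tau\ge\sum_j(y_j+z_j)-\varepsilon J-o(J).$$
Since $2^{-Js}\ge\beta^{-k}$ and $\varepsilon$ is arbitrary, Lemmas 1(b) and 2 finish the proof in this case.

If all $z_j$ vanish, apply Theorem 1 with $\mathcal V=\{0\}$ and both spacings equal to $s$. Lemma 3 gives (S1) for every $\beta$. Now condition on all $W_i$ outside the first index set. The error is again $o(2^{-js})$, whatever the value of $\zeta$, and the rest of the argument is unchanged. ∎
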